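# On the Benefit of Reusing Linear Transformations in Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation schemes turn a short list of transformations into a long one by composing them. We ask how these compositions compare with the same number of freshly drawn transformations. We work in the over-parametrized linear model of Wu, Zhang, Valiant and Ré (2020), with label-invariant transformations that have prescribed singular values and random singular vectors. First, we determine the limiting bias and variance of the ridge estimator when the composition depth grows with the dimension, for as few as one labeled example. Second, we show that compositions are strictly better unless every transformation is asymptotically a rotation. While the augmented problem is over-parametrized, each ridge estimator trained on fresh transformations is beaten, in both bias and variance, by one trained on compositions. Finally, for transformations with a common spectrum, we express the gain as an infinite product of S-transforms, and show that the ranking reverses at low noise once there are more augmented samples than parameters.

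## 1 Introduction

Practical augmentation schemes start from a handful of transformations and get their variety from composition. RandAugment (Cubuk et al., 2020) and the sampling scheme of Wu et al. (2020) both work this way. With $K$ transformations and $L$ steps, one example yields about $K^L$ augmented samples. These samples are strongly dependent, and it is natural to regard them as a cheap substitute for $K^L$ unrelated transformations.

Wu et al. (2020) analyze label-invariant linear transformations through the new directions that they add to the span of the training data. Their Corollary on compositions concerns one added sample, and finds that composing may help or hurt. In this work we consider all compositions at once, and ask:

> *Are $N$ compositions of a few transformations worth as much as $N$ fresh transformations of the same kind?*

We study this question for $n=o(p)$ labeled examples in dimension $p$, enlarged to $m=nN\approx\alpha p$ samples. The depth is then about $\log_K(p/n)$, which tends to infinity. The main difficulty is that the same $K$ matrices recur at every step of every composition. Existing exact asymptotics for augmentation rely on a number of independent examples proportional to $p$, and asymptotic freeness concerns products of bounded length.

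Our first result is the *exact limiting error* for any list of $K\ge2$ spectra (Theorem 3.1).

Our second result is that *reuse is an advantage* when $\alpha\le1$ (Theorem 3.2). The improvement holds for bias and variance simultaneously, so it holds at every noise level. For isotropic data with $n\to\infty$, compositions even beat optimally tuned ridge regression on $m$ independently labeled examples.

Our third result *evaluates the gain* when the transformations share a spectrum with S-transform $S$ (Theorem 3.3). It is governed by
$$\Pi(\zeta)=\prod_{j\ge1}S(-\zeta/K^j)\ \ge\ 1 .$$
The same product becomes a penalty when $\alpha>1$, so the threshold $\alpha=1$ is sharp. Table 1 illustrates both regimes.

| Augmentation | $\alpha<1$: minimum norm error, no noise | $\alpha>1$: tuned ridge error, noise $\sigma\to0$ |
|---|---|---|
| Fresh | $1-\alpha$ | $\dfrac{\sigma^2}{\alpha-1}$ |
| Composed | $\dfrac{1-\alpha}{1-\alpha+\alpha\Pi(\alpha)}$ | $\dfrac{\sigma^2\,\Pi(1)}{\alpha-1}$ |

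*Table 1: Limiting estimation errors for isotropic data with $1\ll n\ll p$.*

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\tau$ for the normalized trace. A *Haar matrix* is a uniformly random orthogonal matrix, and a *frame* is a matrix with orthonormal columns. We write $[B_w]_w$ for matrices placed side by side, and $o_P(1)$ for a term that tends to zero in probability.

## 2 Preliminaries

The training data $X\in\mathbb R^{n\times p}$ have rows $x_i$ and labels $Y=X\beta+\varepsilon$, where $\|\beta\|=1$. The noise is independent of the transformations and has i.i.d. entries with mean zero and variance $\sigma^2$. Put $d=p-1$ and identify $\mathbb R^p$ with $\mathbb R\beta\oplus\mathbb R^d$.

**Transformations.** Fix $K\ge2$. For $k=1,\dots,K$, let
$$F_k=1\oplus A_k,\qquad A_k=U_k\Sigma_kV_k,$$
where the $U_k,V_k$ are independent Haar matrices. Since $(F_kx)^\top\beta=x^\top\beta$ for all $x$, each $F_k$ is label-invariant in the sense of Wu et al. (2020).

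The matrices $\Sigma_k\succeq0$ are deterministic and diagonal. We assume that $\|\Sigma_k\|\le\kappa$ for a constant $\kappa$, and that the spectral law of $\Sigma_k^2$ converges to $\nu_k$. We normalize $\tau(\Sigma_k^2)=1$, so that no transformation gains by shrinking its input. For example, $\Sigma_k=I$ gives a random rotation, and a rescaled projection gives a randomly oriented cutout.

**Two designs.** For a word $w=k_1\cdots k_j$, write $F_w=F_{k_1}\cdots F_{k_j}$, and likewise $A_w$. Let $N$ be the number of words of length at most $L$, including the empty word, and put $m=nN$.

- The *composed design* consists of the $m$ samples $(F_wx_i,y_i)$ with $|w|\le L$.
- The *fresh design* replaces each $F_w$, $w\neq\emptyset$, by an independent copy of one of $F_1,\dots,F_K$. The assignment of types to words is arbitrary.

In either design, $\hat\beta$ minimizes
$$\frac1m\sum_{w,i}\big(\langle b,F_wx_i\rangle-y_i\big)^2+\lambda\|b\|^2$$
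over $b$. The case $\lambda=0$ means the minimum norm interpolator. The bias is $\|\mathbb E_\varepsilon\hat\beta-\beta\|^2$, the variance is $\mathbb E_\varepsilon\|\hat\beta-\mathbb E_\varepsilon\hat\beta\|^2$, and their sum is the estimation error.

**Asymptotic regime.** We let $p\to\infty$ with $n=o(p)$ and $m/p\to\alpha\in(0,\infty)$. The data are deterministic and satisfy
$$\|XX^\top/p-I\|\to0,\qquad \|X\beta\|^2/n\to\rho\in(0,\infty). \tag{1}$$
This allows $n=1$. Standard Gaussian data with $n\to\infty$ satisfy (1) in probability, with $\rho=1$.

**Free convolutions.** Sums and symmetrized products of independent, orthogonally invariant, bounded positive matrices have limiting spectral laws given by the free convolutions $\boxplus$ and $\boxtimes$ (Nica & Speicher, 2006; Collins & Śniady, 2006). For a compactly supported law $\nu\ne\delta_0$ on $[0,\infty)$ and $0<x<1-\nu(\{0\})$, the S-transform is given by
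$$S_\nu(-x)=\frac{\theta(1-x)}{x},\quad\text{where }\theta>0\text{ solves }\int\frac{\theta t}{1+\theta t}\,d\nu(t)=x. \tag{2}$$
It is analytic on this range and near $0$. It satisfies
$$S_{\nu\boxtimes\nu'}=S_\nu S_{\nu'},\qquad S_{\nu^{\boxplus K}}(z)=K^{-1}S_\nu(z/K).$$
The Marchenko–Pastur law $\mathrm{MP}_\alpha$ is the limiting law of $\Gamma\Gamma^\top$, where $\Gamma$ is $d\times\alpha d$ with i.i.d. $N(0,1/d)$ entries. Its S-transform is $1/(\alpha+z)$.

## 3 Comparing Composed and Fresh Transformations in an Over-parametrized Model

### 3.1 The Limiting Bias and Variance

Define a sequence of laws by
$$\pi^{(0)}_\alpha=\mathrm{MP}_\alpha,\qquad \pi^{(\ell+1)}_\alpha=\big(\nu_1\boxtimes\pi^{(\ell)}_{\alpha/K}\big)\boxplus\cdots\boxplus\big(\nu_K\boxtimes\pi^{(\ell)}_{\alpha/K}\big). \tag{3}$$

**Theorem 3.1.** *The laws $\pi_\alpha^{(\ell)}$ converge to a compactly supported law $\pi_\alpha$. For $\lambda>0$, let*
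$$s(\lambda)=\frac1\lambda\Big(1-\frac1\alpha\int\frac{x}{x+\alpha\lambda}\,d\pi_\alpha(x)\Big),\qquad u(\lambda)=\int\frac{x}{(x+\alpha\lambda)^2}\,d\pi_\alpha(x). \tag{4}$$
*In the composed design,*
$$\begin{aligned}\mathrm{bias}&=\frac{1+\rho u}{(1+\rho s)^2}+o_P(1),\\ \mathrm{variance}&=\sigma^2\Big[\Big(1-\frac1n\Big)u+\frac1n\cdot\frac{u+\rho s^2}{(1+\rho s)^2}+o_P(1)\Big].\end{aligned}\tag{5}$$
*In the fresh design, (5) holds with the functions $s_0,u_0$ obtained by putting $\mathrm{MP}_\alpha$ in (4).*

*If $\alpha<1$, then (5) also holds at $\lambda=0$, with the right limits of these functions. For the composed design, this last claim assumes that $\nu_k(\{0\})<1-\alpha/K$ for all $k$.*

The quantity $s$ determines how much of $\beta$ the estimator recovers. The quantity $u$ measures how much weight it puts on the irrelevant directions $\beta^\perp$. For the fresh design, (2) and the identity $u=(\lambda s)'$ give
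$$\lambda=\lambda_0(s_0):=\frac1{s_0}-\frac1{\alpha(1+s_0)},\qquad u_0=\frac{s_0^2}{\alpha(1+s_0)^2-s_0^2}. \tag{6}$$

The proof is in Appendix A.1. A data-dependent change of basis, which preserves the law of the transformations, reduces products of growing length to a polynomial of bounded degree. That polynomial behaves identically in a much larger copy of the problem. In the larger copy the depth is effectively fixed, and the shared matrices can be replaced by independent ones.

### 3.2 Compositions Reduce Both Bias and Variance

At fixed $s$, both expressions in (5) are strictly increasing in $u$. We therefore compare the designs at equal values of $s$.

**Theorem 3.2.** *Suppose that $\alpha\le1$ and that $\nu_k\ne\delta_1$ for some $k$. Fix $\lambda>0$, or $\lambda\geq0$ if $\alpha<1$. There is a unique $\lambda'>\lambda$ with $s(\lambda')=s_0(\lambda)$, and*
$$u(\lambda')\le\Big[1-\big(\alpha+(1-\alpha)s_0(\lambda)^2\big)(\lambda'-\lambda)\Big]\,u_0(\lambda). \tag{7}$$
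*Consequently there is $c>0$ such that, with probability tending to one,*
$$\mathrm{bias}_{\rm composed}(\lambda')\le\mathrm{bias}_{\rm fresh}(\lambda)-c,\qquad \mathrm{variance}_{\rm composed}(\lambda')\le\mathrm{variance}_{\rm fresh}(\lambda)-c\sigma^2 .$$

The parameter $\lambda'$ does not depend on $\sigma$, $\rho$ or $n$. One rotation and one cutout already meet the hypothesis.

The intuition is that fresh transformations spread the irrelevant part of the data evenly over $\beta^\perp$. Reused transformations favor certain directions at every step, which places the same total variance in effectively fewer dimensions. The proof, in Appendix A.2, shows that this always helps when $\alpha\le1$.

We remark that for $n\to\infty$ and $\rho=1$, equations (5) and (6) give the known risk of ridge regression on $m$ independent isotropic examples with independent noise (Dobriban & Wager, 2018; Hastie et al., 2022). So compositions also beat that estimator at its best $\lambda$. This is possible because label-invariant transformations carry information about $\beta$.

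### 3.3 Transformations with a Common Spectrum

**Theorem 3.3.** *Suppose that $\nu_1=\dots=\nu_K=\nu$ and $\nu(\{0\})<1-1/K$. Let $\Pi(\zeta)=\prod_{j\ge1}S_\nu(-\zeta/K^j)$. Then $\Pi>1$ on $(0,1]$ unless $\nu=\delta_1$. As $\zeta$ ranges over $(0,\min\{1,\alpha\})$, the whole ridge path of the composed design is*
$$\lambda=\frac{(1-\zeta)(\alpha-\zeta)}{\alpha\zeta\,\Pi(\zeta)},\qquad s=\frac{\zeta\,\Pi(\zeta)}{1-\zeta},\qquad u=-\Big(\alpha\frac{d\lambda}{d\zeta}\Big)^{-1}. \tag{8}$$
*The fresh design corresponds to $\Pi\equiv1$. Moreover:*

1. *If $\alpha<1$, then $s(0)=u(0)=\alpha\Pi(\alpha)/(1-\alpha)$.*
2. *If $\alpha>1$ and $n\to\infty$, minimize the limiting error of each design over $\lambda>0$. The ratio of the composed optimum to the fresh optimum tends to $\Pi(1)$ as $\sigma\to0$.*

**Example.** For the spectrum of a square Gaussian matrix, $\Pi(\zeta)=\prod_{j\ge1}(1-\zeta K^{-j})^{-1}$. Take $K=2$ and $\rho=1$. At $\alpha=1/2$ we have $\Pi(\alpha)\approx1.73$, so composing lowers the noiseless error from $0.5$ to about $0.37$. For $\alpha>1$ and small noise, composing multiplies the error by $\Pi(1)\approx3.46$.

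We can also measure the new information in the span of the data, with no need for assumption (1). For a dataset whose span has orthogonal projection $P$, let $\mathcal I=\|P\beta\|^2/\|P^\perp\beta\|^2$.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $\alpha<1$. Let $X$ be any matrix with $n=o(p)$ independent rows and $0<\mathcal I_X<\infty$. Then, in probability,*
$$\frac{\mathcal I_{\rm fresh}}{N\,\mathcal I_X}\to\frac1{1-\alpha},\qquad \frac{\mathcal I_{\rm composed}}{N\,\mathcal I_X}\to\frac{\Pi(\alpha)}{1-\alpha}.$$

Since $S_\nu$ is decreasing (Haagerup & Larsen, 2000), the gain at a given budget $m$ is largest for the shortest list, $K=2$. The proofs for this subsection are in Appendix A.3.

## 4 Related Work

**Theory of data augmentation.** The regression model, the definition of label-invariance and the view of augmentation as enlarging the span are due to Wu et al. (2020). Dao et al. (2019) model composition as a Markov chain, and Chen et al. (2020) study averaging over a group. Tahmasebi et al. (2026) show that a small random set of group elements recovers the rates of full augmentation. Lin et al. (2024) bound the error of augmented linear models through their induced spectral regularization.

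The closest exact results are those of Huang et al. (2022) and Morisset et al. (2026). They allow broad families of augmentations, but rely on many independent examples. The deterministic equivalents of Morisset et al., for instance, assume $p=O(n)$. Our family is narrower, but $n$ may equal one and all samples share the same $K$ matrices. To our knowledge, neither the limit in Theorem 3.1 nor the comparison in Theorem 3.2 has appeared before.

**Random matrices.** Klep & Špenko (2016) show that words of logarithmic length in generic matrices span the matrix algebra. That statement concerns rank and does not determine an estimation error. S-transforms describe long products of independent matrices, as in Pennington et al. (2017). Expressions of fixed length in reused matrices are treated by Yang (2020) and Fan et al. (2021), and Lemma A.5 is a standard fact of this kind. We borrow the device of revealing a random matrix along adaptively chosen directions from Killip & Nenciu (2004) and Bolthausen (2014). Theorem 3.2 uses the mixture equations of Benaych-Georges & Couillet (2016).

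## 5 Conclusions and Future Work

We compared compositions of a short list of label-invariant transformations with an equal number of fresh transformations. Compositions improve both bias and variance up to the interpolation threshold, and can be worse beyond it.

Our proofs use the randomness of the singular vectors, so they do not cover structured image operations. We also weight all compositions equally. It would be interesting to know whether the loss-based selection of Wu et al. (2020) enlarges the advantage of reuse.

## References

- Benaych-Georges, F. and Couillet, R. Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.* 20, 2016.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.
- Chen, S., Dobriban, E. and Lee, J. H. A group-theoretic framework for data augmentation. *JMLR* 21, 2020.
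- Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
- Cubuk, E. D., Zoph, B., Shlens, J. and Le, Q. V. RandAugment: Practical automated data augmentation with a reduced search space. *NeurIPS*, 2020.
- Dao, T., Gu, A., Ratner, A., Smith, V., De Sa, C. and Ré, C. A kernel theory of modern data augmentation. *ICML*, 2019.
- Dobriban, E. and Wager, S. High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.* 46, 2018.
- Fan, Z., Sun, Y. and Wang, Z. Principal components in linear mixed models with general bulk. *Ann. Statist.* 49, 2021.
- Haagerup, U. and Larsen, F. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176, 2000.
- Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.
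- Huang, K. H., Orbanz, P. and Austern, M. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134, 2022.
- Killip, R. and Nenciu, I. Matrix models for circular ensembles. *IMRN*, 2004.
- Klep, I. and Špenko, Š. Sweeping words and the length of a generic vector subspace of $M_n(\mathbb F)$. *J. Combin. Theory A* 143, 2016.
- Lin, C.-H., Kaushik, C., Dyer, E. L. and Muthukumar, V. The good, the bad and the ugly sides of data augmentation. *JMLR* 25, 2024.
- Morisset, L., Durmus, A. and Hardy, A. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.
- Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
- Pennington, J., Schoenholz, S. and Ganguli, S. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.
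- Tahmasebi, B., Weber, M. and Jegelka, S. Data augmentation: A Fourier analysis perspective. arXiv:2606.24418, 2026.
- Wu, S., Zhang, H. R., Valiant, G. and Ré, C. On the generalization effects of linear transformations in data augmentation. *ICML*, 2020.
- Yang, G. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.

## A Supplementary Materials for Section 3

**Notations.** Constants $C,c$ depend only on $K,\kappa,\alpha$ unless stated otherwise. Let $Z\in\mathbb R^{d\times n}$ hold the $\beta^\perp$ components of the $x_i$, and let $Z_0$ be the frame in its polar decomposition. Put
$$m_j=n(1+K+\dots+K^j),\qquad Z_j=[A_wZ_0]_{|w|\le j},\qquad G=Z_L^\top Z_L,$$
with columns ordered by word length. For $a\in\mathbb R^n$, write $\mathbf a=N^{-1/2}(a,\dots,a)\in\mathbb R^m$.

We use two auxiliary models. Attach independent Haar matrices $H_v,O_v$ to each word $v$. For $v=k_1\cdots k_j$, put
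$$D_v=H_v\Sigma_{k_j}H_v^\top,\qquad D_{[v]}=D_{k_1}D_{k_1k_2}\cdots D_v,\qquad D_{[\emptyset]}=I.$$

- The *independent tree* is $[D_{[w]}O_wZ_0]_{|w|\le L}$. Up to column order it equals $Z^{(\emptyset)}$, where the subtrees are defined by $Z^{(v)}=O_vZ_0$ if $|v|=L$, and otherwise
$$Z^{(v)}=[O_vZ_0,\ D_{v1}Z^{(v1)},\dots,D_{vK}Z^{(vK)}].$$
- The *Gaussian tree of depth $\ell$* is $[D_{[v]}\Gamma_v]_{|v|=\ell}$. The $\Gamma_v$ are independent, have i.i.d. $N(0,1/d)$ entries, and each has $(\alpha K^{-\ell}+o(1))d$ columns.

By induction on $\ell$, the Gaussian tree times its transpose has limiting law $\pi^{(\ell)}_\alpha$. Hence its Gram matrix has limiting law $\mu^{(\ell)}=\alpha^{-1}\pi^{(\ell)}_\alpha+(1-\alpha^{-1})\delta_0$.

### A.1 Proof of Theorem 3.1

The theorem rests on the following statement, which we prove after four lemmas.

**Proposition A.1.** *The laws $\mu^{(\ell)}$ have uniformly bounded supports and converge to a law $\mu$. For every continuous $f$ and all bounded deterministic sequences $a,b\in\mathbb R^n$,*
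$$\mathbf a^\top f(G)\,\mathbf b=\langle a,b\rangle\int f\,d\mu+o_P(1).$$

While $m_j\le d$, orthonormalize $Z_j$ one level at a time. Start from $Q_0=Z_0$. To obtain $Q_j$, project the columns of length $j$ off the range of $Q_{j-1}$, and append the frame of their polar decomposition. If the rank is deficient, complete this frame measurably. Then $Z_j=Q_jR_j$ with $R_j$ block upper triangular. For a deterministic permutation matrix $\mathsf P_j$,
$$Z_j=M_j\operatorname{diag}(I_n,R_{j-1},\dots,R_{j-1})\,\mathsf P_j,\qquad M_j=[Z_0,A_1Q_{j-1},\dots,A_KQ_{j-1}]. \tag{9}$$
By induction, $Z_j$ and $Q_j$ are functions of $(A_kQ_{j-1})_k$.

**Lemma A.2.** *Let $E$ be a deterministic frame with $m_J\le d$ columns. Let $\Theta$ be an orthogonal matrix that is a function of $(A_kQ_{J-1})_k$ and satisfies $\Theta E=Q_J$. Then $(A_k\Theta)_k$ has the same law as $(A_k)_k$. In particular, $(A_kQ_J)_k$ has the same law as $(A_kE)_k$.*

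*Proof.* Condition on the $U_k$. Reveal the $V_k$ on the successive levels of $Q_{J-1}$. This determines $\Theta$. Then reveal them on $\Theta E''$, where $E''$ is a fixed orthonormal basis for the complement of the first $m_{J-1}$ columns of $E$.

Each queried frame is determined by the earlier answers and is orthogonal to the earlier queries. So its image under $V_k$ is uniform among frames orthogonal to the earlier images under $V_k$, independently over $k$. This is the block-by-block construction of independent Haar matrices $V_k\Theta$. ∎

**Lemma A.3.** *Uniformly over deterministic frames $Z_0$ and depths $L$ with $m_L\le4\alpha d$, claims (a) and (b) hold with probability $1-o(1)$.*

*(a) For all $j\le L$ with $m_j\le cd$, we have $\|R_j-I\|\le C\sqrt{m_j/d}+o(1)$. In the independent tree, every subtree of such a depth $j$ has all its singular values within this distance of $1$.*

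*(b) Both $Z_L$ and the independent tree have norm at most $C$.*

*(c) If $m_L/d\to\alpha<1$ and all $\nu_k(\{0\})<1-\alpha/K$, then $\sigma_{\min}(Z_L)$ is bounded away from zero with probability $1-o(1)$.*

*Proof.* Let $M=[E_0,A_1E_1,\dots,A_KE_K]$, where the $E_k$ are deterministic frames with $r\le Cd$ columns in total. For a fixed unit vector $v=(v_0,\dots,v_K)$, the vector $Mv$ has the law of
$$E_0v_0+\sum_k\|v_k\|\,\|\Sigma_k\xi_k'\|\,\xi_k,$$
where the $\xi_k,\xi'_k$ are independent and uniform on the unit sphere. Its norm is $2\kappa$-Lipschitz in these vectors and has mean square $1$. Concentration on products of spheres, with a union bound over a $1/4$-net of size $9^r$, gives
$$\|M^\top M-I\|\le C\sqrt{(r+\log d)/d}\quad\text{with probability at least }1-d^{-3}. \tag{10}$$

(a) By Lemma A.2, (10) applies to each $M_j$. By (9), the resulting singular value bounds multiply across levels. There are $O(\log d)$ levels and $m_i\ge2m_{i-1}$. Hence
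$$\|Z_j^\top Z_j-I\|\le\eta_j:=C\sqrt{m_j/d}+Cd^{-1/2}\log^{3/2}d .$$
Let $B$ hold the columns of length $j$. The last block column of $R_j$ consists of $R_{j-1}^{-\top}Z_{j-1}^\top B$ and $\big(B^\top(I-Q_{j-1}Q_{j-1}^\top)B\big)^{1/2}$. These are within $C\eta_j$ of $0$ and $I$ respectively. Summing over block columns gives the bound on $R_j-I$.

Each subtree $Z^{(vk)}$ is left-invariant in law, so it is a Haar frame times an independent positive matrix. Multiplying that frame by $D_{vk}$ gives the law of $A_kE_k$. So (10) applies at each of the $O(d)$ nodes, and the bounds multiply in the same way.

(b) Only boundedly many levels have $m_j>cd$. For these, use $\|Z_{j+1}\|^2\le1+K\kappa^2\|Z_j\|^2$, and the same inequality for subtrees.

(c) By (9) and (a), it suffices to bound $\sigma_{\min}(M_j)$ below on those last levels. We use that a Haar frame is the polar frame of a Gaussian matrix, and that a Gaussian matrix with aspect ratio bounded below one is well conditioned.

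In law, $A_kQ_{j-1}=\Xi_k(\Xi_k'^\top\Sigma_k^2\Xi'_k)^{1/2}$, with independent Haar frames that have at most $(\alpha/K+o(1))d$ columns. For some $\eta>0$, at least $(\alpha/K+\eta)d$ entries of $\Sigma_k^2$ exceed $\eta$. Restricting $\Xi_k'$ to those rows bounds the square root below.

After a common random rotation, $Z_0,\Xi_1,\dots,\Xi_K$ are independent Haar frames. Multiplying each by an independent Gaussian polar part, of norm at most $3$, gives a $d\times m_j$ Gaussian matrix. Hence $\sigma_{\min}[Z_0,\Xi_1,\dots,\Xi_K]\ge(1-\sqrt\alpha)/3-o_P(1)$. ∎

The next lemma removes the growing depth.

**Lemma A.4.** *Fix a sufficiently large $\ell$. There are matrices $(\tilde A_k)_k$ with the law of $(A_k)_k$, and a matrix $\bar Z$, such that*
$$\|Z_L-\bar Z\|\le C\ell K^{-\ell/2}\quad\text{with probability }1-o(1).$$
*Here $\bar Z$ is a polynomial, depending only on $K$ and $\ell$, in the $\tilde A_k$, their transposes, and deterministic rectangular matrices of norm at most one.*

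*Proof.* Put $J=L-\ell$ and $\delta=K^{-\ell/2}$, so that $m_J\le C\delta^2d$. Since $L\to\infty$, we may assume $J\ge\ell$. Choose a deterministic frame $E$ with $m_J$ columns, orthogonal to $Z_0$. Let $E'$ be its first $m_{J-1}$ columns. Define
$$W=M_J\mathsf P_J,\qquad \bar\Theta=I-(E-W)(E-W)^\top .$$
By (9) and Lemma A.3(a), the matrices $W,Z_J,Q_J$ have the same range and are within $C\delta$ of one another. By Lemma A.2 and (10) with $E_0=[E,Z_0]$, we also have $\|E^\top W\|\le C\delta$. These events have probability $1-o(1)$ and depend only on $(A_kQ_{J-1})_k$.

On these events, $\bar\Theta$ exchanges $E$ and $Q_J$ up to an error $C\delta$. It preserves $\mathcal V=\operatorname{range}[E,Z_J]$ and is the identity on $\mathcal V^\perp$. Let $\hat Q$ be the polar frame of $(I-EE^\top)Q_J$, and let $\hat E$ be that of $(I-Q_JQ_J^\top)E$. Let $\Theta$ map $[E,\hat Q]$ to $[Q_J,\hat E]$ and fix $\mathcal V^\perp$. Then $\Theta$ is orthogonal and $\|\Theta-\bar\Theta\|\le C\delta$. Off these events, take any measurable orthogonal $\Theta$ with $\Theta E=Q_J$.

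By Lemma A.2, the matrices $\tilde A_k=A_k\Theta$ have the required law. Moreover,
$$W=[Z_0,\tilde A_1E',\dots,\tilde A_KE']\,\mathsf P_J .$$
So $W$, $\bar\Theta$ and $\bar A_k:=\tilde A_k\bar\Theta$ are polynomials of the stated kind. We have $A_k-\bar A_k=A_k(I-\Theta\bar\Theta)$. Since $\bar\Theta$ is symmetric and $[E,Z_J]$ is well conditioned,
$$I-\Theta\bar\Theta=[E,Z_J]\Delta,\qquad Z_J-W=[E,Z_J]\Delta',\qquad\|\Delta\|,\|\Delta'\|\le C\delta .$$

For $i\le\ell$, put
$$\mathcal Y_i=[A_wZ_J]_{|w|=i},\qquad \bar{\mathcal Y}_i=[\bar A_wW]_{|w|=i},\qquad \mathcal Y_i^+=\big[A_w[E,Z_J]\big]_{|w|=i}.$$
The matrix $\mathcal Y_i$ is a submatrix of $Z_L$. Applying Lemma A.3(b) to $Z_0$ at depth $L$ and to $E$ at depth $\ell$ gives $\|\mathcal Y_i^+\|\le C$.

Telescoping gives $A_w-\bar A_w=\sum A_v(I-\Theta\bar\Theta)\bar A_{v'}$, where the sum is over all splittings $w=vv'$ with $v\ne\emptyset$. Grouping by $r=|v|$,
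$$\mathcal Y_i-\bar{\mathcal Y}_i=\mathcal Y_i^+(I\otimes\Delta')+\sum_{r=1}^i\mathcal Y_r^+\big(I\otimes\Delta\bar{\mathcal Y}_{i-r}\big).$$
Hence $\|\mathcal Y_i-\bar{\mathcal Y}_i\|\le C\delta\big(1+\sum_{r<i}\|\bar{\mathcal Y}_r\|\big)$. Once $\ell\delta$ is small, induction on $i$ shows that $\|\bar{\mathcal Y}_i\|\le\|\mathcal Y_i\|+1$ and $\|\mathcal Y_i-\bar{\mathcal Y}_i\|\le C\ell\delta$.

The columns of $Z_L$ of length at least $\ell$ are exactly those of $\mathcal Y_\ell$, and the others occur in $\mathcal Y_0$. Form $\bar Z$ from the corresponding columns of $\bar{\mathcal Y}_\ell$ and $\bar{\mathcal Y}_0$. ∎

**Lemma A.5.** *Fix elements $g_0,\dots,g_{r+1}$ of a free group, and let $V_g$ be the value of $g$ at independent Haar matrices. For bounded deterministic matrices $B_i$ and vectors $y,y'$,*
$$(V_{g_0}y)^\top\prod_{i=1}^r\big(V_{g_i}B_iV_{g_i}^\top\big)\,(V_{g_{r+1}}y')=\mathcal P+o_P(1).$$
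*Here $\mathcal P$ is a polynomial in the quantities $\tau(B_{i_1}\cdots B_{i_j})$ and $y^\top B_{i_1}\cdots B_{i_j}y'$. This polynomial depends only on which of the $g_i$ coincide.*

Every monomial in Haar and deterministic matrices, evaluated between two vectors, has this form: take the $g_i$ to be partial products.

*Proof.* We induct on $r$. If two adjacent $g_i$ coincide, merge the two factors. This lowers $r$, or gives $y^\top y'$ when $r=0$. Otherwise write $B_i=\tau(B_i)I+B_i^\circ$. Every resulting term has fewer factors, except
$$y^\top V_{h_0}B_1^\circ V_{h_1}\cdots B_r^\circ V_{h_r}y',\qquad h_i=g_i^{-1}g_{i+1}\ne e .$$
We show that this term is $o_P(1)$.

Write the $h_i$ as reduced words and apply their letters to $y'$ one at a time. When a letter $V$ is applied to a vector $x$, it has been revealed only on a subspace $\mathcal K$ of bounded dimension. This subspace is spanned by the earlier inputs of $V$ and the earlier outputs of $V^{-1}$. The output is
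$$VP_{\mathcal K}x+\|P_{\mathcal K}^\perp x\|\,\frac{P^\perp_{V\mathcal K}\,\xi}{\|P^\perp_{V\mathcal K}\,\xi\|},$$
where $\xi\sim N(0,I/d)$ is independent of the past. If $P_{\mathcal K}x=o_P(1)$, the output is $\|x\|\xi+o_P(1)$.

The condition $P_{\mathcal K}x=o_P(1)$ holds at the first letter, and it propagates:

- If the next operation is a letter, that letter is not $V^{-1}$. So its revealed subspace is independent of $\xi$.
- If the next operation is $B_i^\circ$, the following revealed subspace lies in the span of $\xi$ and boundedly many vectors independent of $\xi$. The vector $B_i^\circ\xi$ is asymptotically orthogonal to this span, since $\tau(B_i^\circ)=0$.

At the last step, $y^\top\xi=o_P(1)$. ∎

*Proof of Proposition A.1.* Fix a polynomial $f$ and a large $\ell$. Write $\approx$ for equality up to $C_f\,\ell K^{-\ell/2}+o_P(1)$.

*Step 1: enlarging the problem.* For an integer $t$, tensor $\Sigma_k$, $Z_0$ and $E$ with $I_t$, tensor $a,b$ with the first basis vector of $\mathbb R^t$, and use Haar matrices of size $dt$. Keep $K$ and $L$. Let $\Phi_t$ denote $\mathbf a^\top f(G)\mathbf b$ in this problem, so that $\Phi_1$ is the quantity of interest.

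Lemma A.4 applies with the same constants for every $t$, and all its deterministic matrices are tensored with $I_t$. Tensoring changes none of the normalized traces or bilinear forms in Lemma A.5. Applying that lemma to $\mathbf a^\top f(\bar Z^\top\bar Z)\mathbf b$ gives
$$\Phi_1\approx\Phi_{t(d)}\quad\text{for every sequence }t(d).$$

*Step 2: separating the shared matrices.* Now fix $d,n,L$ and let $t\to\infty$. Put $\mathcal O_k=U_kV_k$, so that the $U_k$ and $\mathcal O_k$ are independent Haar matrices. Then $A_w=D_{[w]}O_w$ holds with the choices
$$O_v=\mathcal O_{k_1}\cdots\mathcal O_{k_j}\ \text{ for }v=k_1\cdots k_j,\qquad H_{vk}=O_vU_k .$$
These are pairwise distinct elements of the free group on the $U_k$ and $\mathcal O_k$. Also, $\Phi_t$ is a finite sum of expressions as in Lemma A.5, whose $g_i$ are among these elements. So $\Phi_t$ has the same limit as in the independent tree.

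The law of the independent tree is unchanged when its $N$ blocks are multiplied on the right by independent Haar matrices of size $nt$. Therefore its Gram matrix $G'$ satisfies
$$\mathbf a^\top f(G')\mathbf b-\langle a,b\rangle\,\tau f(G')\to0$$
in probability as $t\to\infty$. Choosing $t(d)$ to grow fast enough, we obtain $\Phi_1\approx\langle a,b\rangle\,\tau f(G')$.

*Step 3: truncating the tree.* Delete the columns with $|w|<\ell$ from the independent tree. They form an $o(1)$ fraction of a bounded matrix, so $\tau f(G')$ changes by $o_P(1)$. What remains is $[D_{[v]}Z^{(v)}]_{|v|=\ell}$.

By Lemma A.3(a), each $Z^{(v)}$ is a Haar frame times a positive matrix within $CK^{-\ell/2}$ of $I$. The same is true of a normalized Gaussian matrix of that shape. Couple the two through their frames. By Lemma A.3(b), this changes the whole matrix by at most $CK^{-\ell/2}$ in norm, and it produces the Gaussian tree. Hence the $\mu^{(\ell)}$ have uniformly bounded supports, and
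$$\Phi_1\approx\langle a,b\rangle\int f\,d\mu^{(\ell)}.$$

The left side does not depend on $\ell$. Taking $a=b$ of unit length shows that every moment of $\mu^{(\ell)}$ is a Cauchy sequence. Now let $\ell\to\infty$, and pass to continuous $f$ by uniform approximation. ∎

*Proof of Theorem 3.1.* The convergence of $\pi^{(\ell)}_\alpha$ follows from that of $\mu^{(\ell)}$. Let $\mathcal Z=m^{-1/2}[A_wZ]_{|w|\le L}$ and $\mathcal M=\mathcal Z^\top\mathcal Z$. By (1), $\|Z^\top Z/d-I\|\to0$, so $\|\mathcal M-G/\alpha\|=o_P(1)$. Define $n\times n$ matrices by
$$a^\top\Lambda_1b=\mathbf a^\top(\mathcal M+\lambda)^{-1}\mathbf b,\qquad a^\top\Lambda_2b=\mathbf a^\top\mathcal M(\mathcal M+\lambda)^{-2}\mathbf b .$$
By Proposition A.1, these forms equal $s\langle a,b\rangle+o_P(1)$ and $u\langle a,b\rangle+o_P(1)$. They are bounded, and the convergence holds for all deterministic sequences. Hence also $\tau(\Lambda_2)\to u$ in probability.

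Put $a=X\beta/\sqrt n$ and $y=Y/\sqrt n$, and write $\hat\beta=\theta\beta+h$ with $h\perp\beta$. The ridge objective is
$$\|\theta\mathbf a+\mathcal Z^\top h-\mathbf y\|^2+\lambda(\theta^2+\|h\|^2).$$
Minimizing over $h$ and then over $\theta$ gives
$$\theta=\frac{a^\top\Lambda_1y}{1+a^\top\Lambda_1a},\qquad\|h\|^2=(y-\theta a)^\top\Lambda_2(y-\theta a).$$
The bias is $(1-\theta)^2+\|h\|^2$ at $y=a$. This gives the first line of (5).

The variance is $\mathbb E_\varepsilon(\theta^2+\|h\|^2)$ at $y=\varepsilon/\sqrt n$. Passing to subsequences, we may assume that $n$ is constant or tends to infinity. If $n$ is constant, then $\Lambda_1\to sI$ and $\Lambda_2\to uI$, and splitting $y$ along $a$ and $a^\perp$ gives (5). If $n\to\infty$, then $\mathbb E_\varepsilon\theta^2=O(\sigma^2/n)$, and the variance is $\sigma^2(\tau(\Lambda_2)+o(1))$, which again gives (5). Under Lemma A.3(c), the same argument applies at $\lambda=0$.

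In the fresh design, a common random rotation makes the $N$ blocks independent and left-invariant. By (10), their polar parts are uniformly $I+o_P(1)$, as are those of $N$ Gaussian $d\times n$ matrices. So the normalized design can be coupled to within $o_P(1)$ in norm of a Gaussian $d\times m$ matrix. Its Gram matrix is orthogonally invariant, has limiting law $\mu^{(0)}$, and is well conditioned when $\alpha<1$. The calculation above applies unchanged. ∎

### A.2 Proof of Theorem 3.2

We use the following result of Benaych-Georges & Couillet (2016). Let $\mathcal M$ be $1/m$ times the Gram matrix of $m$ independent vectors in $\mathbb R^d$, with $m/d\to\alpha$. Suppose they form a fixed number of equally large classes $v$, with laws $N(0,C_v)$ and bounded $\|C_v\|$. Write $\langle\cdot\rangle$ for the average over classes. Then $\tau(\mathcal M+\lambda)^{-1}-\langle s_v\rangle\to0$ almost surely, where
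$$\frac1{s_v}=\lambda+\frac dm\,\tau\big(C_v(I+T)^{-1}\big),\qquad T=\langle s_vC_v\rangle. \tag{11}$$
Each $s_v(\lambda)$ is the integral of $(x+\lambda)^{-1}$ against a probability law on $[0,\infty)$. Consequently the approximation also holds for derivatives in $\lambda$.

**Lemma A.6.** *In the setting of Theorem 3.2, there is $c_*>0$ such that for every $\lambda>0$, with $s=s(\lambda)$,*
$$\lambda-\lambda_0(s)\ge\frac{c_*}{s(1+s)^3(\lambda+1/\alpha)^2}. \tag{12}$$
*If moreover $s<\alpha(1+s)$, then with $u_*=s^2/(\alpha(1+s)^2-s^2)$,*
$$u_*-u(\lambda)\ge u_*\big(\alpha+(1-\alpha)s^2\big)\big(\lambda-\lambda_0(s)\big). \tag{13}$$

*Proof.* Both inequalities pass to the limit $\ell\to\infty$. So it suffices to prove them for the Gaussian tree of depth $\ell\ge1$, with $c_*$ independent of $\ell$. Condition on the $D_v$ and apply (11) with $C_v=D_{[v]}D_{[v]}^\top$. By freeness $\tau(C_v)\to1$, so we may rescale to make $\tau(C_v)=1$.

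Pass to a subsequence along which the spectral law of $T$ converges, and let $t\ge0$ be a random variable with the limiting law. Taking the trace of $T$, and averaging (11) against $s_v$, gives
$$\mathbb Et=s,\qquad\lambda s=1-\frac1\alpha\,\mathbb E\frac t{1+t}. \tag{14}$$
Comparing with the definition of $\lambda_0$ in (6),
$$\lambda-\lambda_0(s)=\frac{\mathcal E}{\alpha s(1+s)^2},\qquad\mathcal E:=\mathbb E\frac{(t-s)^2}{1+t}. \tag{15}$$

Say $\nu_1\ne\delta_1$. By freeness, $\tau(C_v(D_1^2-I))$ tends to $\operatorname{Var}(\nu_1)$ if $v$ begins with the letter $1$, and to $0$ otherwise. By (11), $s_v\ge1/(\lambda+d/m)$. Since $D_1^2-I$ is traceless with norm at most $\kappa^2$,
$$\kappa^2\,\mathbb E|t-s|\ge\liminf\tau\big(T(D_1^2-I)\big)\ge\frac{\operatorname{Var}(\nu_1)}{K(\lambda+1/\alpha)}.$$
Cauchy–Schwarz gives $\mathcal E\ge(\mathbb E|t-s|)^2/(1+s)$. With (15), this proves (12).

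For (13), differentiate (11) in $\lambda$. The positive vector $x_v=-s_v'/s_v$ satisfies $x=(s_v)_v+\mathcal Bx$, where
$$\mathcal B_{vv'}=\frac{d}{mK^\ell}\,s_vs_{v'}\,\tau\big(C_v(I+T)^{-1}C_{v'}(I+T)^{-1}\big).$$
The matrix $\mathcal B$ is symmetric with nonnegative entries, and $\mathcal Bx<x$ entrywise. So its spectral radius is below one, and $I-\mathcal B\succ0$. Cauchy–Schwarz in this quadratic form, applied to $x$ and the all-ones vector, gives
$$\langle s_v\rangle^2\le\langle-s_v'\rangle\Big(1-\frac dm\,\tau\big(T^2(I+T)^{-2}\big)\Big).$$
In the limit, $-s'\ge s^2/(1-\gamma)$, where $\gamma=\alpha^{-1}\mathbb E[t^2/(1+t)^2]$. Note that $0\le\gamma<1$ by (14). Using $u=s+\lambda s'$ and (14), we get
$$\alpha(1-\gamma)\,u\le s\,\mathbb E\frac t{(1+t)^2}.$$
Let $g(t)=(st+u_*t^2)/(1+t)^2$. Then $g(s)=\alpha u_*$, and the last inequality becomes
$$\alpha(1-\gamma)(u_*-u)\ge g(s)-\mathbb Eg(t). \tag{16}$$

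The function $g$ need not be concave, but it lies below its tangent at $s$. Indeed,
$$g(t)=u_*+\frac{s-2u_*}{1+t}-\frac{s-u_*}{(1+t)^2},$$
and expanding the two fractions around $t=s$ gives the exact identity
$$g(s)+g'(s)(t-s)-g(t)=\frac{(s-u_*)(t-s)^2}{(1+s)^2(1+t)^2}+\frac{s(1-s+2u_*)}{(1+s)^3}\cdot\frac{(t-s)^2}{1+t}.$$
The condition $s<\alpha(1+s)$ implies $0<u_*<s$, so the first term is nonnegative. For the second term, the definition of $u_*$ gives
$$1-s+2u_*=\frac{(1+s)\,u_*}{s^2}\big(\alpha+(1-\alpha)s^2\big).$$
This is positive because $\alpha\le1$. Taking expectations and using (14) and (15),
$$g(s)-\mathbb Eg(t)\ge\alpha u_*\big(\alpha+(1-\alpha)s^2\big)\big(\lambda-\lambda_0(s)\big).$$
Combining this with (16) and $0<1-\gamma\le1$ proves (13). ∎

*Proof of Theorem 3.2.* The function $\lambda_0$ is positive and decreasing on the interval $\{s>0:s<\alpha(1+s)\}$. For $\lambda>0$, (12) gives $\lambda_0(s(\lambda))<\lambda=\lambda_0(s_0(\lambda))$, and hence $s(\lambda)>s_0(\lambda)$.

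For $\alpha<1$ we also have $s(0+)>s_0(0)=\alpha/(1-\alpha)$. Otherwise $s$ would be bounded and $\lambda_0(s(\lambda))\ge0$ for all $\lambda>0$, which contradicts (12) as $\lambda\to0$.

The function $s$ is continuous and decreases strictly to zero. So there is a unique $\lambda'>\lambda$ with $s(\lambda')=s_0(\lambda)$. At $\lambda'$ we have $\lambda_0(s)=\lambda$ and $u_*=u_0(\lambda)$, so (13) is exactly (7). When $\lambda=0$, apply (13) just above $\lambda'$ and use continuity.

By (5), the claims on bias and variance hold for any
$$0<c<\frac{\min\{1,\rho\}\,\big(u_0(\lambda)-u(\lambda')\big)}{(1+\rho s_0(\lambda))^2}.\qquad∎$$

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* The law $\nu$ has mean one. Jensen's inequality in (2) gives $x\le\theta/(1+\theta)$, so $S_\nu(-x)\ge1$, strictly unless $\nu=\delta_1$. The function $S_\nu$ is analytic near $[-1/K,0]$, and $S_\nu(z)=1+O(z)$. So $\Pi$ is analytic near $[0,1]$ and has the claimed lower bound.

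By (3), the rules for S-transforms and induction on $\ell$,
$$S_{\pi^{(\ell)}_\alpha}(z)=\frac1K\,S_\nu(z/K)\,S_{\pi^{(\ell-1)}_{\alpha/K}}(z/K)=\frac1{\alpha+z}\prod_{j=1}^{\ell}S_\nu(z/K^j).$$
The moments converge, so $S_{\pi_\alpha}(-\zeta)=\Pi(\zeta)/(\alpha-\zeta)$ near zero.

Apply (2) to $\pi_\alpha$ with $\theta=1/(\alpha\lambda)$. By (4), the corresponding value of $x$ is $\zeta=\alpha(1-\lambda s)$. This gives the first two formulas in (8) for small $\zeta$. The displayed function $\lambda(\zeta)$ is positive and analytic on $(0,\min\{1,\alpha\})$, and runs from $\infty$ to $0$. So the identity $\zeta=\alpha\big(1-\lambda(\zeta)\,s(\lambda(\zeta))\big)$ extends to this whole interval and covers every $\lambda>0$. The third formula follows from $u=(\lambda s)'$.

Letting $\zeta\uparrow\alpha<1$ gives claim 1.

For $\alpha>1$, letting $\zeta\uparrow1$ gives $s\to\infty$ and $u(0+)=\Pi(1)/(\alpha-1)$. When $n\to\infty$, the limiting error is
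$$e(\lambda)=\frac{1+\rho u}{(1+\rho s)^2}+\sigma^2u,$$
so $\inf_\lambda e\le\sigma^2u(0+)$. Conversely, fix $\lambda_1>0$. We have $e\ge(1+\rho/\lambda_1)^{-2}$ for $\lambda\ge\lambda_1$, and $e\ge\sigma^2u(\lambda_1)$ for $\lambda\le\lambda_1$. Hence $\sigma^{-2}\inf_\lambda e\to\Pi(1)/(\alpha-1)$ as $\sigma\to0$. The same argument with $\Pi\equiv1$ applies to the fresh design, which proves claim 2. ∎

*Proof of Corollary 3.4.* The hypotheses imply that $Z$ has rank $n$. Write $Z=Z_0R$ and $a=R^{-\top}X\beta$. An invertible recombination of the examples changes none of the spans. So the augmented span is the column space of the matrix with first row $\sqrt N\,\mathbf a^\top$ and remaining rows $Z_L$. Therefore
$$\|P^\perp\beta\|^2=\min_v\big\{(1-\sqrt N\,\mathbf a^\top v)^2+v^\top Gv\big\}=\frac1{1+N\,\mathbf a^\top G^{-1}\mathbf a}.$$
This gives $\mathcal I_{\rm composed}=N\,\mathbf a^\top G^{-1}\mathbf a$, and the case $L=0$ gives $\mathcal I_X=\|a\|^2$.

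Proposition A.1 and Lemma A.3(c) do not use (1). Applying them to $a/\|a\|$ gives
$$\frac{\mathcal I_{\rm composed}}{N\,\mathcal I_X}\to\int x^{-1}\,d\mu(x)=\frac{s(0)}\alpha=\frac{\Pi(\alpha)}{1-\alpha}.$$
For the fresh design, the Gaussian coupling in the proof of Theorem 3.1 gives the limit $s_0(0)/\alpha=1/(1-\alpha)$. ∎
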